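# COVERAGE ACCURACY OF CONSERVATIVE AND EFFICIENT CONFIDENCE INTERVALS BASED ON THE EMPIRICAL DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Romano and Wolf constructed confidence intervals for the mean of a distribution $F$ on $[0,1]$ that are conservative at every sample size and asymptotically efficient. They asked whether such intervals can also have coverage error $O(n^{-p})$ with $p$ large. We find the critical exponent for two-sided intervals which, like theirs, depend only on the empirical distribution. Let $k(F)\le\infty$ be the number of support points of $F$. A single conservative and efficient sequence of such intervals has coverage error $O(n^{-p})$ at every nondegenerate $F$, for every $p<k(F)-1$. The support need not be known, and Cramér's condition is not assumed. Conversely, on any set of $k\ge2$ points, an efficient interval of this kind attains no exponent $p>k-1$, except on a null set of weights. The case $p=k-1$ is left open, and the construction is an existence proof rather than a practical method.

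*Key words and phrases.* Confidence intervals, coverage error, discrepancy, efficiency.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from an unknown member $F$ of $\mathbf F_0$, the class of all distributions on $[0,1]$. Write $\mu(F)$ and $\sigma^2(F)$ for the mean and variance, and $\hat F_n$ for the empirical distribution. Fix $\alpha\in(0,1)$ and put $z=z_{1-\alpha/2}$. An interval $I_n$ is *conservative* if $P_F\{\mu(F)\in I_n\}\ge1-\alpha$ for all $n$ and all $F\in\mathbf F_0$. It is *efficient* at $F$ if

$$I_n=\overline X_n\pm z\sigma(F)n^{-1/2}+o_P(n^{-1/2}).\tag{1.1}$$

Romano and Wolf (2000) showed that a conservative interval cannot be asymptotically shorter than this, and they constructed one satisfying (1.1). Their paper ends by asking whether the two properties are compatible with

$$P_F\{\mu(F)\in I_n\}=1-\alpha+O(n^{-p})\tag{1.2}$$

at fixed $F$, for large $p$. The iterated bootstrap achieves (1.2) under Cramér's condition [Hall (1992)], but it is not conservative.

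Several other conservative and efficient intervals are now known; see Austern and Mackey (2022) and Martinez-Taboada and Ramdas (2026). The interval of Gaffke (2005) was proved conservative by Vlassis and Thomas (2026) and efficient by Ming et al. (2026). Building on Zhu and Duchi (2026), Orabona (2026) obtained an efficient interval with exact coverage, which settles the question if auxiliary randomization is allowed. His interval extends the randomized binomial interval of Stevens (1950).

We call an interval *empirical* if it is a function of $n$ and $\hat F_n$ alone. The intervals of Romano and Wolf and of Gaffke are empirical. The definition excludes use of the order of the observations, which, given $\hat F_n$, is just another source of randomization.

For empirical intervals the obstacle is discreteness. The coverage of the standard binomial intervals oscillates at order $n^{-1/2}$ [Brown, Cai and DasGupta (2002)]. For sums of variables with $k$ atoms in general position, Edgeworth expansions typically fail at order $n^{-(k-1)/2}$ [Dolgopyat and Fernando (2023)]. This suggests that $(k-1)/2$ is the best exponent in (1.2). We show that the critical exponent is twice as large. With $k(F)\le\infty$ denoting the number of support points of $F$, the results are as follows.

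* There is one empirical interval, conservative over $\mathbf F_0$ and efficient at every $F$, which satisfies (1.2) for every nondegenerate $F$ and every $p<k(F)-1$ (Theorem 5.1).
* On any $k\ge2$ given points, an efficient empirical interval violates (1.2) for all $p>k-1$ at almost every vector of weights (Theorem 2.1).

Thus the same interval has error at most $n^{-1+o(1)}$ for binary data and $n^{-4+o(1)}$ for a distribution on five points. Its error is smaller than every power of $n$ whenever the support is infinite.

The doubling has a simple explanation. On $k$ points, a likely value of $\hat F_n$ has probability about $n^{-(k-1)/2}$. As the mean varies, each tail error of an empirical interval therefore traces a sawtooth with jumps at least this large. If the jumps and slopes of the two tails cancel, only curvature remains, and its effect is the square of the jump size. Unequal tails and coinciding endpoints are old devices for the binomial [Sterne (1954), Blyth and Still (1983), Casella (1986)]. Here the cancellation must hold simultaneously for all values of $k-2$ nuisance parameters. The level must also hold when $F$ has further atoms too light to appear in the sample.

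Section 2 proves the lower bound. Section 3 constructs a randomized interval whose two tail errors have opposite slopes. Section 4, the main step, removes the randomization on a given finite support. Section 5 assembles one interval for all of $\mathbf F_0$, and Section 6 lists what remains open. Two lemmas are proved in the Appendix.

Throughout, $\lambda=\log n$. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_s$ is the $N(0,s^2)$ density.

## 2. A lower bound for the coverage error

Fix $0\le a_0<\dots<a_d\le1$, where $d=k-1\ge1$. Let $\Sigma$ be the open simplex of weights $q=(q_0,\dots,q_d)$, with Lebesgue measure vol in the coordinates $q_1,\dots,q_d$. Let $F_q$ put mass $q_j$ at $a_j$, and write $\mu(q)=\mu(F_q)$. The following result does not require $I_n$ to be conservative.

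**THEOREM 2.1.** *Let $I_n$ be an empirical interval that is efficient at $F_q$ for almost every $q$, and put $e_n(q)=P_q\{\mu(q)\in I_n\}-(1-\alpha)$.*

(i) *If $r_n=o(n^{-d}\lambda^{1-d})$, then $\operatorname{vol}\{q:|e_n(q)|\le r_n\}\to0$.*

(ii) *For almost every $q$, (1.2) fails at $F_q$ for every $p>k-1$.*

PROOF. We may assume $r_n\ge n^{-d-1}$. Let $T_n$ be the set in (i). Choose $\tau=\tau_n>0$ with $r_n=o(\tau^2)$ and $\tau^2=o(n^{-d}\lambda^{1-d})$. Fix an integer $J\ge3$. For $0\le j<J$, obtain $q^{(j)}$ from $q$ by moving mass $j\tau n^{-1/2}$ from $a_0$ to $a_d$.

The interval is a function of the vector $x$ of counts. Say that $x$ is near $q$ if $\max_i|x_i-nq_i|\le\{(d+2)n\lambda\}^{1/2}$. By Hoeffding's (1963) inequality, the other vectors have total probability $o(\tau^2)$ under each $q^{(j)}$.

Let $N_n$ be the set of $q$ such that, for some $x$ near $q$, an endpoint of $I_n(x)$ lies within $J\tau n^{-1/2}$ of $\mu(q)$. Each of the $O(n^d)$ vectors $x$ contributes the intersection of a cube with two slabs. Hence

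$$\operatorname{vol}(N_n)=O\big(n^d(\lambda/n)^{(d-1)/2}\tau n^{-1/2}\big)\to0 .$$

For $q\notin N_n$, the coverage at $q^{(j)}$ equals $P_{q^{(j)}}\{\mu(q)\in I_n\}+o(\tau^2)$.

Fix a $q$ at which $I_n$ is efficient, and put $g=1_{\{a_d\}}/q_d-1_{\{a_0\}}/q_0$. The likelihood ratio of $q^{(j)}$ to $q$ is

$$\prod_{i=1}^n\{1+j\tau n^{-1/2}g(X_i)\}=\sum_r(j\tau)^rS_r,$$

where $S_r$ is the $r$th elementary symmetric polynomial in the variables $n^{-1/2}g(X_i)$. These variables are centered, so $E_qS_r^2\le(E_qg^2)^r/r!$. Along those $n$ for which $q\notin N_n$, it follows that

$$e_n(q^{(j)})=e_n(q)+j\tau C_{n,1}+j^2\tau^2C_{n,2}+o(\tau^2),\tag{2.1}$$

where $C_{n,r}=E_q[S_r1\{\mu(q)\in I_n\}]$.

Now $2S_2=S_1^2-n^{-1}\sum g^2(X_i)$ is bounded in $L^2$. The covariance of $S_1$ with the standardized sample mean is $\kappa=(a_d-a_0)/\sigma(F_q)$. By (1.1) and the bivariate central limit theorem, with $Z$ standard normal,

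$$C_{n,2}\to\tfrac12\kappa^2E[(Z^2-1)1\{|Z|\le z\}]=-\kappa^2z\varphi(z)\ne0 .$$

Take second divided differences in (2.1). For all large $n$, either $q\in N_n$ or at most two of the $J$ points $q^{(j)}$ lie in $T_n$. Integrating the number of such points over $q$, and using bounded convergence, gives

$$J\operatorname{vol}(T_n)\le2\operatorname{vol}(\Sigma)+o(1).$$

Since $J$ is arbitrary, (i) follows.

For (ii), take $r_n=(n\lambda)^{-d}$. If (1.2) holds at $F_q$ for some $p>d$, then $q\in\liminf T_n$. This set is null by Fatou's lemma. □

REMARK 2.1. For a single tail, the linear coefficient in (2.1) tends to $\pm\kappa\varphi(z)\ne0$. The same proof, with $r_n=o(\tau)$ and first differences, then excludes exponents above $(k-1)/2$ for that tail. If an interval consists of two conservative limits of level $1-\alpha/2$, its tail errors have the same sign and cannot cancel. The intervals of Romano and Wolf and of Gaffke have this form. No efficient empirical interval of this form can match Theorem 5.1.

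## 3. A randomized interval with balanced tails

Fix $\varepsilon\in(0,1/20]$ and put

$$\delta=n^{-\varepsilon},\qquad\tilde\sigma=\{\sigma^2(\hat F_n)+\delta^2\}^{1/2},\qquad c^\pm=\overline X_n\pm z\tilde\sigma n^{-1/2}.$$

**PROPOSITION 3.1.** *For all large $n$ there are random variables $L^*$ and $U^*$, whose conditional law given the sample depends only on $\hat F_n$, with the following properties.*

(i) *Given any sample, $n^{1/2}(L^*-c^-)/\delta$ and $n^{1/2}(U^*-c^+)/\delta$ are supported on $[-\lambda,\lambda]$. There they have densities between $\varphi/2$ and $2\varphi$.*

(ii) *Fix $\eta>0$. Uniformly over $F\in\mathbf F_0$ with $\sigma(F)\ge\eta$, and over $t=\mu(F)+\theta n^{-1/2}$ with $|\theta|\le1$,*

$$P_F\{L^*>t\}=\frac\alpha2-B_n(F)\theta+O(\theta^2),\qquad P_F\{U^*<t\}=\frac\alpha2+B_n(F)\theta+O(\theta^2),$$

*up to negligible terms. The number $B_n(F)$ is the same in both formulas and is bounded away from $0$ and $\infty$.*

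The construction mixes products $\prod(1+i\omega\xi_j)$. These are familiar from McLeish's (1974) central limit theorem and, with real coefficients, from testing by betting. The following lemma is proved in the Appendix.

**LEMMA 3.1.** *Let $r\le n$ and $|\xi_1|,\dots,|\xi_r|\le2n^{-1/2}$. Put $S=\sum\xi_j$, and suppose that $\tau^2=s^2-\sum\xi_j^2$ lies in $[\delta^2/2,2\delta^2]$. Let $f=\prod_j(1-\xi_j\,d/dy)\varphi_s$. Then, uniformly,*

$$f(y)=(1+o(1))\varphi_\tau(y-S)\qquad\text{for }|y-S|\le2\lambda\tau,$$

*and the integral of $|f|$ over the remaining $y$ is negligible.*

PROOF OF PROPOSITION 3.1. Select a pilot subsample of size $\lfloor n^{1/2}\rfloor$ at random, and call the other observations $Y_1,\dots,Y_r$. Let $s^2$ be $\delta^2$ plus the variance of the pilot's empirical distribution. Call the split good if the first two moments of the pilot are within $n^{-1/5}$ of those of $\hat F_n$. By Hoeffding's inequality for sampling without replacement, a bad split has negligible probability given any sample.

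Let $f_t$ be the function $f$ of Lemma 3.1 with $\xi_j=n^{-1/2}(Y_j-t)$. Let $f_t^{(j)}$ be the same function with the $j$th factor omitted. Define $\psi(t)=\int_{zs}^\infty f_t$. Then $\int f_t=1$ and

$$\psi'(t)=-n^{-1/2}\sum_jf_t^{(j)}(zs).$$

Suppose the split is good and $|t-\overline X_n|\le n^{-1/3}$. Then

$$\tau^2=\delta^2+O(n^{-1/5}),\quad S=n^{1/2}(\overline X_n-t)+O(n^{-1/5}),\quad s=\tilde\sigma+O(n^{-1/5}/\delta).$$

Write $t=c^-+w\delta n^{-1/2}$. Since $\delta^2\ge n^{-1/10}$,

$$(zs-S)/\tau=w+O\{(1+|w|)n^{-1/10}\}.$$

These relations also hold with one factor omitted. By Lemma 3.1, $-d\psi/dw=(1+o(1))\varphi(w)$ for $|w|\le\lambda$. Moreover, $\psi$ is negligible for $w\ge\lambda$, and $1-\psi$ is negligible for $w\le-\lambda$.

After a good split, draw $L^*$ from the density proportional to $-\psi'$ on $|w|\le\lambda$. After a bad split, draw $w$ from the normal law truncated to that range. Then (i) holds. On the event $\mathcal G$ that the split is good and $|t-\overline X_n|\le n^{-1/3}$, the conditional probability of $\{L^*>t\}$ differs negligibly from $\psi(t)$.

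For (ii), let $\mathcal G_0$ be the event $s^2\ge\sigma^2(F)+3\delta^2/4$. Both $\mathcal G$ and $\mathcal G_0$ fail with negligible probability. Given the pilot, the $Y_j$ are i.i.d. from $F$. Fourier inversion gives

$$\psi(t)-\frac\alpha2=\frac1{2\pi}\int e^{-i\omega zs-s^2\omega^2/2}\,\frac{\prod_j(1+i\omega\xi_j)-1}{i\omega}\,d\omega .$$

The last fraction has modulus at most $2n^{1/2}\prod|1+i\omega\xi_j|$, and

$$E\prod|1+i\omega\xi_j|^2\le\exp\{\omega^2(\sigma^2(F)+1/n)\}.$$

By Minkowski's inequality, $\psi(t)1_{\mathcal G_0}$ has $L^2$ norm $O(n^{1/2}/\delta)$. The Cauchy–Schwarz inequality on the complement of $\mathcal G$ now shows that $P_F\{L^*>t\}$ differs negligibly from $E[\psi(t)1_{\mathcal G_0}]$.

Since $E\xi_j=-\theta/n$, on $\mathcal G_0$ we have

$$E[\psi(t)\mid\text{pilot}]=\sum_{j=0}^r\binom rj\Big(\frac{-\theta}{ns}\Big)^j\Phi^{(j)}(-z)=\frac\alpha2-\frac{r\varphi(z)}{ns}\theta+O(\theta^2).$$

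Here we used $\eta\le s\le1$ and $|\Phi^{(j)}|\le(2^jj!)^{1/2}$. This is the first formula in (ii), with $B_n(F)=(r/n)\varphi(z)E[s^{-1}1_{\mathcal G_0}]$.

Construct $U^*$ in the same way from $\int_{-\infty}^{-zs}f_t$. The last display then holds with $-\theta$ in place of $\theta$. □

## 4. Removing the randomization on a finite support

Fix $d\ge1$, $\eta>0$ and $\varepsilon\in(0,1/20]$. Constants in this section depend only on these numbers and $\alpha$. Let $A=\{a_0<\dots<a_d\}\subset[0,1]$ satisfy $a_d-a_0\ge\eta$. Identify a sample from $A$ with its counts $x=(x_1,\dots,x_d)\in\mathbb Z^d$, and write $x_0=n-\sum_{j\ge1}x_j$. Let $f_q(x)$ be the multinomial probability, extended by zero to $\mathbb Z^d$. Put

$$u=\delta^{-d-2}n^{-d/2},\qquad b=\lceil\delta n^{1/2}\rceil,\qquad R=\lceil d/\varepsilon\rceil+d+5 .$$

Note that $u\le\delta$. Choose a rational $h$, not depending on $A$, with $u\le n^{1/2}h\le2u$. Define the grid $t_i=\sqrt2/n+ih$, $i\in\mathbb Z$.

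By a *cube* we mean a set $y+\{0,\dots,2^Rb-1\}^d$ with corner $y\in2^Rb\,\mathbb Z^d$. Let $\mathcal X_A$ be the union of the cubes throughout which $\min_{0\le j\le d}x_j\ge\eta n$.

**PROPOSITION 4.1.** *Let $n$ be large and $0\le v\le\delta$. There is a function $L$ from $\mathcal X_A$ to the grid, with $|L-c^-|\le2\lambda\delta n^{-1/2}$, such that*

$$\mathcal E_i(q)=\sum_{x\in\mathcal X_A}f_q(x)\Big[1\{L(x)>t_i\}-P\{L^*-vn^{-1/2}>t_i\mid x\}\Big]$$

*satisfies, uniformly in $i$ and $q$:*

(i) $\mathcal E_i(q)=O(u/\delta)$ *if* $\min_jq_j\ge\eta/2$;

(ii) $\mathcal E_i(q)=O(u^2+un^{1/2}|\mu(q)-t_i|)$ *if* $\min_jq_j\ge2\eta$.

*There is likewise a function $U$, near $c^+$, for the events $\{U<t_i\}$ and $\{U^*+vn^{-1/2}<t_i\}$.*

Part (ii) is the essential one. On the whole hyperplane $\mu(q)=t_i$, away from the boundary of the simplex, the error is far smaller than the probability of one likely sample.

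Two lemmas are needed. The first is a standard variant of the theorem of Beck and Fiala (1981); its proof is recalled in the Appendix.

**LEMMA 4.1.** *Let $V_1,\dots,V_N$ be random vectors, each with finitely many values and with $\|V_l\|_1\le\Lambda$. There are possible values $v_l$ of $V_l$ such that $\|\sum v_l-\sum EV_l\|_\infty\le2\Lambda$.*

Let $\Delta_j$ be the unit forward difference in $x_j$. We use multi-index notation for $\Delta^\beta$ and $\binom x\beta$. The second lemma says that, when the mean is known, any difference of $f_q$ can be traded for differences of higher order.

**LEMMA 4.2.** *Let $y\in\mathcal X_A$ and $\min_jq_j\ge\eta/2$. For $|\beta|\le R$ put $D_\beta=b^{|\beta|}\Delta^\beta f_q(y)$. Then $D_\beta=O(n^{-d/2}\delta^{|\beta|})$, and for $|x-y|=O(\lambda b)$,*

$$f_q(x)=\sum_{|\beta|\le R}b^{-|\beta|}\binom{x-y}\beta D_\beta+O(n^{-d/2}\delta^R).\tag{4.1}$$

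*If $t$ is within $O(n^{-1/2})$ of the mean of the sample $y$, and $|\beta|\le R-2$, then*

$$D_\beta=\sum_{|\beta'|-|\beta|\in\{1,2\}}c_{\beta\beta'}D_{\beta'}+O\big(n^{(1-d)/2}|\mu(q)-t|\big),\tag{4.2}$$

*where the $c_{\beta\beta'}$ are $O(\delta^{-2})$ and do not depend on $q$.*

PROOF. We have $|q_0+\sum q_je^{i\omega_j}|\le e^{-c|\omega|^2}$ on $[-\pi,\pi]^d$. Fourier inversion therefore gives

$$\sup_x|\Delta^\beta f_q(x)|=O(n^{-(d+|\beta|)/2})$$

for each fixed $\beta$. This proves the first claim. Newton's expansion at $y$ then has remainder $O(n^{-d/2}(\lambda\delta)^{R+1})$, which proves (4.1).

Let $e_j$ be the $j$th unit vector. Multiply the identity $(x_j+1)q_0f_q(x+e_j)=x_0q_jf_q(x)$ by $(a_j-t)/q_0$, sum over $j\ge1$, and add $(a_0-t)x_0f_q(x)$ to both sides. The result is

$$\ell(x)f_q(x)+\sum_{j=1}^d(a_j-t)(x_j+1)\Delta_jf_q(x)=\frac{\mu(q)-t}{q_0}\,x_0f_q(x),\tag{4.3}$$

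where $\ell(x)=\sum_{j\ge0}(a_j-t)x_j+\sum_{j\ge1}(a_j-t)$. The function $\ell$ is affine with slopes $a_j-a_0$, and $\ell(y)=O(n^{1/2})$.

For any affine function $g$ with slopes $g_j$,

$$\Delta^\nu(gf)=g\Delta^\nu f+\sum_j\nu_jg_j(\Delta^{\nu-e_j}f+\Delta^\nu f).$$

Apply $b^{|\beta|}\Delta^\nu$ to (4.3) at $y$, with $\nu=\beta+e_d$. We obtain

$$\begin{aligned}&(\beta_d+1)(a_d-a_0)D_\beta+\sum_{1\le j<d}\beta_j(a_j-a_0)D_{\nu-e_j}\\&\qquad=O(\delta^{-1})D_\nu+\sum_jO(\delta^{-2})D_{\nu+e_j}+O\big(n^{(1-d)/2}|\mu(q)-t|\big).\end{aligned}$$

The coefficients of the $D$'s come from the left side of (4.3), so they do not depend on $q$. Since $a_d-a_0\ge\eta$, (4.2) follows by downward induction on $\beta_d$ with $|\beta|$ fixed. □

PROOF OF PROPOSITION 4.1. We treat $L$; for $U$, reverse the order of the grid. Let $T_x$ be the random index of the smallest grid point not below $L^*-vn^{-1/2}$, given $x$. The conditional probability in $\mathcal E_i$ is then $P\{T_x>i\}$. We shall choose a possible value $T(x)$ of $T_x$ and set $L(x)=t_{T(x)}$. The bound on $|L-c^-|$ is then automatic.

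*Step 1: combs and labels.* Let $Q\subset\mathcal X_A$ be a cube with corner $y$. On $Q$ the function $c^-$ varies by $O(\delta n^{-1/2})$. Call $i$ *central* for $Q$ if $n^{1/2}|t_i-c^-(y)|\le2^{R+1}\delta$, and *active* if this distance is at most $3\lambda\delta$.

All possible values of $T_x$, $x\in Q$, are active. Hence $Q$ contributes nothing to $\mathcal E_i$ when $i$ is not active. For central $i$, Proposition 3.1(i) shows that $P\{T_x=i\}$ and $P\{T_x=i+1\}$ are at least $cu/\delta$, with $c>0$.

Put $\Omega=\{0,\dots,2^R-1\}^d$. The cube is the disjoint union of $b^d$ translates of $b\Omega$, which we call *combs*. A *label* is a pair $(i,S)$ with $i$ central and $S\subset\Omega$. It prescribes the value $i+1$ at the points of a comb indexed by $S$, and the value $i$ at its other points.

On each comb, couple the $T_x$ as follows. Give every label probability $2^{-|\Omega|}cu/\delta$. This uses at most $cu/\delta$ of any marginal probability. The remaining marginal measures have equal mass; couple them independently and attach no label.

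*Step 2: a first rounding.* Partition the range of active indices dyadically, using $O(\lambda)$ levels. To each outcome on a comb $C$ associate a vector. Its coordinates are the indicator of each label and the sums

$$\sum_{x\in C}b^{-|\beta|}\binom{x-y}\beta1\{T_x\in\mathcal D\},$$

for $|\beta|\le R$ and dyadic intervals $\mathcal D$. This vector has $\ell^1$ norm $O(\lambda)$. Use Lemma 4.1 to select one outcome for every comb of $Q$.

There are two consequences. First, every label is carried by at least $c'\delta^{-3}$ combs, because $b^du/\delta\ge\delta^{-3}$. Second, the active indices above $i$ form a disjoint union of $O(\lambda)$ dyadic intervals. By (4.1), the contribution of $Q$ to $\mathcal E_i(q)$ is therefore

$$\sum_{|\beta|\le R}\gamma_\beta D_\beta+O(\delta^R),\qquad\gamma_\beta=O(\lambda^2),\tag{4.4}$$

where the $\gamma_\beta$ do not depend on $q$.

*Step 3: moves.* Let $\mathsf S_j$ be the unit shift in $x_j$. For $|\beta|\le R$ put

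$$W_\beta=\prod_{j=1}^d\prod_{l=0}^{\beta_j-1}(\mathsf S_j^{2^lb}-1).$$

When this product is expanded, the shifts are distinct, lie in $b\Omega$, and have coefficients $\pm1$; these are Prouhet's classical signs. Let $S_\beta^\pm\subset\Omega$ index the shifts of each sign.

Consider a comb $y'+b\Omega$ with label $(i,S_\beta^\mp)$. Changing its label to $(i,S_\beta^\pm)$ adds $\pm W_\beta f_q(y')$ to $\mathcal E_i(q)$ and leaves every $\mathcal E_{i'}$ with $i'\ne i$ unchanged. Call this a *move*. If $|y'-y|=O(\lambda b)$, applying $W_\beta$ to (4.1) gives

$$W_\beta f_q(y')=\kappa_\beta D_\beta+\sum_{|\beta|<|\beta'|\le R}O(\lambda^R)D_{\beta'}+O(n^{-d/2}\delta^R).\tag{4.5}$$

Here $\kappa_\beta=\prod_j2^{\beta_j(\beta_j-1)/2}$, and the coefficients again do not depend on $q$.

Call $Q$ *inner* if $\min_{0\le j\le d}y_j\ge3\eta n/2$. Passing to the next cube in direction $e_d$ increases $n^{1/2}c^-$ at the corner by an amount between $2^{R-1}\eta\delta$ and $2^{R+1}\delta$. So, if $Q$ is inner and $i$ is active for $Q$, then $i$ is central for some cube $Q'\subset\mathcal X_A$ within $O(\lambda)$ such steps, forward or backward. Assign one such $Q'$ to the pair $(Q,i)$.

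For a given $i$, each $Q'$ is assigned to $O(\lambda)$ cubes. By Step 2, every pair $(Q,i)$ can therefore make any $\delta^{-5/2}$ moves at index $i$ in its assigned cube, without any comb being used twice.

*Step 4: correction.* Let $Q$ be inner and $i$ active. Start from (4.4), and treat the $\beta$ with $|\beta|\le R-2$ in order of increasing $|\beta|$. For each one, first make at most $|\gamma_\beta|+1$ moves to bring the current coefficient $\gamma_\beta$ into $[0,\kappa_\beta)$. Then rewrite the remaining bounded multiple of $D_\beta$ by (4.2), with $t=t_i$.

Apart from $\gamma_\beta$ itself, these operations alter only coefficients of higher order. By (4.2), (4.5) and induction, all coefficients remain $O(\delta^{-2}\lambda^{R^2})$. The number of moves has the same bound, so it is within the allowance of Step 3. The moves do not depend on $q$.

Only orders $R-1$ and $R$ survive. The contribution of $Q$, together with the effect of the moves made on its behalf, is thus

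$$O\big(\delta^{R-4}+n^{(1-d)/2}|\mu(q)-t_i|\big).\tag{4.6}$$

For any cube, inner or not, the same quantity is $O(\delta^{-5/2}n^{-d/2})$. This follows from (4.4), since each move has effect $O(n^{-d/2})$.

*Step 5: summation.* Cubes farther than $2\lambda n^{1/2}$ from $nq$, and the moves made on their behalf, involve only samples of negligible total probability. There are $O((\lambda/\delta)^d)$ other cubes, so the last bound of Step 4 gives (i). If $\min q_j\ge2\eta$, all these cubes are inner. Summing (4.6) gives (ii), because $\delta^{R-d-5}\le n^{-d}\le u^2$. □

## 5. A conservative and efficient construction

**THEOREM 5.1.** *For each $\alpha\in(0,1)$ there is a sequence of closed empirical intervals $I_n$ such that:*

(i) *$P_F\{\mu(F)\in I_n\}\ge1-\alpha$ for all $n$ and all $F\in\mathbf F_0$;*

(ii) *$I_n$ is efficient at every $F\in\mathbf F_0$;*

(iii) *(1.2) holds for every nondegenerate $F\in\mathbf F_0$ and every $p<k(F)-1$.*

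We first fix an integer $m\ge20$ and take $\eta=\varepsilon=1/m$. Constants now depend only on $m$ and $\alpha$, and $n$ is large. At the end, $m$ will increase slowly with $n$.

Round each observation down to $\Gamma=n^{-m-2}\mathbb Z$. Let $G$ be the law of a rounded observation and $\hat G$ the rounded empirical distribution. A *sample* now means a value of $\hat G$. There are finitely many, so measurability is automatic.

For a distribution $H$ and $l=1,2,3$, let $j_l(H)\le m$ be the largest number of disjoint intervals that each have $H$-mass at least $l\eta$. Call a sample *plain* if its set $A$ of distinct values has diameter at least $\eta$ and the sample belongs to $\mathcal X_A$. In that case $j_1(\hat G)=|A|$. Call it a *core* sample if, in addition, every value has relative frequency at least $3\eta$.

Let $u_k$ be the number $u$ of Section 4 for $d=k-1$. Put

$$v_k=\lambda u_k^2,\qquad r_j=n^{1-j/6},\qquad w_j=\min(1,n^2r_j),$$

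with $v_1=v_2$. All three are nonincreasing in their index, and for $k\ge2$,

$$v_k\le u_k,\qquad u_k/\delta\le n^{0.6-0.45k}\le\min(r_k,n^{-0.3}).\tag{5.1}$$

The interval is built in five stages.

1. Let $J_1=[L^*-v_jn^{-1/2},\,U^*+v_jn^{-1/2}]$, where $j=j_1(\hat G)$.
2. On plain samples let $J_2=[L-h/2,\,U+h/2]$, using Proposition 4.1 with $v=v_{|A|}$. On other samples obtain $J_2$ by rounding the endpoints of $J_1$ outward to $\Gamma$.
3. On samples that are not core, replace $J_2$ by $[0,1]$, independently with probability $w_j$, where $j=j_3(\hat G)$. Call the result $J_3$.
4. For each sample, fix one possible value $J_4$ of $J_3$, using Lemma 5.1 below.
5. Let $J_5=J_4$ if $\sigma(\hat G)\ge2\eta$. If $\hat G$ is a point mass at $a$, let $J_5=a\pm\{1+\log(2/\alpha)\}/n$. Otherwise let $J_5=[0,1]$.

An interval with crossed endpoints is read as empty. On every sample,

$$J_2=\overline X_n\pm z\sigma(\hat F_n)n^{-1/2}+O(\lambda\delta n^{-1/2}).\tag{5.2}$$

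**LEMMA 5.1.** *The values $J_4$ can be chosen with the following property. Let $j\le m$, and let $\mathcal S$ be either the set of samples with $j_1\ge j$ or the set of such samples that are not plain. Then*

$$Z_{\mathcal S}(G,t)=\sum_{x\in\mathcal S}P_G(x)\big[1\{t\notin J_4(x)\}-P\{t\notin J_3\mid x\}\big]$$

*satisfies $|Z_{\mathcal S}(G,t)|\le r_j$ for every real $t$ and every distribution $G$ on $\Gamma\cap[0,1]$.*

PROOF. Only $j>6$ needs proof. For $x\in\mathcal S$, there is a partition of the line into $j$ cells, each holding at least $\eta n$ observations. Maximize the multinomial probability of these cell counts and apply Stirling's formula. This gives $P_G(x)=O(n^{-(j-1)/2})$ for all $G$.

Draw $J_4(x)$ from the conditional law of $J_3$, independently for different $x$. For fixed $G$ and $t$, Hoeffding's inequality gives

$$P\{|Z_{\mathcal S}(G,t)|>r_j/2\}\le2\exp(-cn^{3/2+j/6}).$$

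Put $N=\lceil2n^2/r_j\rceil=O(n^{1+j/6})$. There are $\exp\{O(N\lambda)\}$ empirical distributions of $N$ points of $\Gamma\cap[0,1]$. Only polynomially many $t$ need be considered, since there are polynomially many possible endpoints. By the union bound, some choice of $J_4$ has $|Z_{\mathcal S}|\le r_j/2$ for all these distributions and all $t$, $j$ and $\mathcal S$.

For general $G$, draw $N$ points from $G$ and then draw $n$ of them with replacement. The law of the result is within total variation $n^2/(2N)$ of $G^n$. Hence $|Z_{\mathcal S}(G,t)|\le r_j/2+n^2/N\le r_j$. □

Write $\mu=\mu(F)$ and $M_l=P_G\{\mu\notin J_l\}$. Note that $|\mu-\mu(G)|\le n^{-m-2}$. Call a sample *typical* if its Kolmogorov distance from $G$ is at most $\lambda n^{-1/2}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the other samples have negligible probability, uniformly in $G$.

**PROPOSITION 5.1.** *For all sufficiently large $n$, $M_5\le\alpha$ for every $F\in\mathbf F_0$.*

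PROOF. Suppose first that $\sigma(G)<\eta$. A typical sample can then fail to cover only if it is the point mass at the unique $a$ with $G\{a\}=1-\pi>1/2$. Since $|a-\mu|\le\pi+1/n$, failure also requires $n\pi>\log(2/\alpha)$. That sample then has probability at most $\alpha/2$, and the claim follows.

Now let $\sigma(G)\ge\eta$. Typical samples have standard deviation at least $\eta/2$. On them the endpoints do not cross, and stage 5 can only help coverage. It suffices to bound $M_4$ below $\alpha$ by a polynomially small margin.

Put $j=j_2(G)$. Typical samples satisfy $j_3(\hat G)\le j\le j_1(\hat G)$. Suppose some typical sample is plain, with value set $A$ of size $k$. Then $k\ge j$, and every point of $A$ occurs in every typical sample. Thus all typical plain samples have the same value set. Write

$$G=(1-\pi)F_q+\pi H,$$

where $F_q$ is carried by $A$ and $H$ by its complement. We have $\min q_l\ge\eta/2$, and $P_G(x)=(1-\pi)^nf_q(x)$ on $\mathcal X_A$.

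On $\mathcal X_A$, the interval $J_2$ misses $\mu$ exactly when $L>t'$ or $U<t''$, where $t'\ge t''$ are the grid points nearest to $\mu$. They coincide unless $\mu$ is a midpoint of the grid. By Proposition 3.1(i), moving the target point by at most $h$ changes either conditional tail probability of $J_1$ by $O(u_k/\delta)$. Rounding to $\Gamma$ changes it by $O(n^{-m-1})$. Proposition 4.1(i), (5.1) and Lemma 5.1 therefore give

$$M_2=M_1+O(r_j),\qquad M_4=M_3+O(r_j).\tag{5.3}$$

These bounds also hold when no typical sample is plain.

*Case 1: no typical sample is core.* If $w_j=1$, then $J_4=[0,1]$ on all typical samples. Otherwise $w_j=n^2r_j$. Proposition 3.1(ii) gives $M_1\le\alpha+O(r_j)$, and stage 3 replaces each typical interval with probability at least $w_j$. By (5.3),

$$M_4\le\alpha-\alpha n^2r_j+O(r_j),$$

as required.

*Case 2: some typical sample is core.* Now $\min q_l\ge2\eta$, $\pi=O(\lambda n^{-1/2})$ and $j=k$. Every typical sample has $j_1=k$. Call a sample *contaminated* if it has a value outside $A$. A typical sample is plain exactly when it is not contaminated. The probability of contamination is at most $\rho=\min(1,n\pi)$.

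Let $t$ be a grid point nearest to $\mu$. In Proposition 3.1(ii), the terms linear in $t-\mu(G)$ cancel between the two tails. Hence

$$P_G\{t\notin J_1\}=\alpha-2B_n(G)v_k+O(u_k^2).$$

On plain samples use Proposition 4.1(ii), noting that $n^{1/2}|\mu(q)-t|=O(u_k+\lambda\rho)$. On contaminated samples, passing from $t$ to $\mu$ costs $O(\rho u_k/\delta)$. We conclude that

$$M_2\le\alpha-2B_n(G)v_k+O(u_k^2+\rho u_k/\delta),\tag{5.4}$$

and this holds as an equality unless $\mu$ is a midpoint of the grid.

The term containing $\rho$ is paid for by stage 3. We claim that

$$P_G\{\text{contamination and }\mu\notin J_2\}\ge c\rho\tag{5.5}$$

for some $c>0$. By (5.2) and the Berry–Esseen theorem, $M_2\to\alpha$ uniformly. If $n\pi\ge\log(4/\alpha)$, uncontaminated samples have probability at most $\alpha/4$, and (5.5) follows. Otherwise, exactly one observation falls outside $A$ with probability at least a constant times $n\pi$. Conditionally on that event, the probability of missing $\mu$ again tends to $\alpha$ uniformly. This proves (5.5).

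On plain samples, $J_4$ is either $J_2$ or $[0,1]$, so stages 3 and 4 do no harm there. On the other samples, (5.5) shows that stage 3 lowers the error probability by at least $c\rho w_k$, up to a negligible term.

It remains to bound the effect of stage 4 on samples that are not plain. This is negligible if $w_k=1$. Otherwise it equals, up to a negligible term, $Z_{\mathcal S}(G,\mu)$, where $\mathcal S$ consists of the samples with $j_1\ge k$ that are not plain. The function

$$s\mapsto Z_{\mathcal S}\big((1-s)F_q+sH,\mu\big)$$

is a polynomial of degree at most $n$. It is bounded by $r_k$ on $[0,1]$ and is negligible at $s=0$. By Markov's inequality for polynomials, its derivative is bounded by $2n^2r_k$ on $[0,1]$. Its value at $\pi$ is thus at most $2n\rho r_k=2\rho w_k/n$, up to a negligible term.

Finally, $u_k^2=o(v_k)$, and $u_k/\delta=o(w_k)$ by (5.1). Combining the bounds gives $M_4\le\alpha-B_n(G)v_k$ for large $n$. □

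**PROPOSITION 5.2.** *Let $\sigma(F)\ge3\eta$. The following bounds are uniform in $F$.*

(i) *Suppose $F$ has exactly $k$ support points, with masses at least $4\eta$ and mutual distances at least $2\eta$. Then $P\{J_5\ne J_2\}$ is negligible. If also $\mu\notin\sqrt2/n+\mathbb Q$, then $M_5=\alpha+O(\lambda u_k^2)$.*

(ii) *Suppose there are $j\ge2$ intervals, at mutual distances at least $2\eta$, each of $F$-mass at least $4\eta$. Then $M_5-\alpha$ and $P\{J_5=[0,1]\}$ are $O(n^{3-j/6})$.*

PROOF. In both parts, stage 5 leaves typical samples unchanged. In (i), every typical sample is core and $\pi=0$. All midpoints of the grid lie in $\sqrt2/n+\mathbb Q$, so the equality case of (5.4) applies.

In (ii), typical samples have $j_3(\hat G)\ge j$. Proposition 3.1(ii) gives $M_1=\alpha+O(v_j)$, and stage 3 changes the error probability by $O(w_j)$. Together with (5.3), this proves the first claim. By (5.2), $J_2$ excludes $0$ on typical samples. Lemma 5.1 with $t=0$ then gives $P\{0\in J_4\}=O(w_j+r_j)$, which proves the second. □

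PROOF OF THEOREM 5.1. Choose $n_{20}<n_{21}<\cdots$ so that, for $n\ge n_m$, the construction with parameter $m$ has the following properties:

* Proposition 5.1 applies.
* The remainder in (5.2) is at most $m^{-1}n^{-1/2}$.
* The constants implicit in Proposition 5.2 are at most $\lambda$.
* The negligible probability in Proposition 5.2(i) is at most $1/n$.

For $n_m\le n<n_{m+1}$, let $I_n$ be the corresponding $J_5$. For $n<n_{20}$, let $I_n=[0,1]$. Then (i) holds, and $m=m(n)\to\infty$.

If $2\le k(F)=k<\infty$, Proposition 5.2(i) applies for all large $n$. Indeed, $\mu(F)\in\sqrt2/n+\mathbb Q$ for at most one $n$. The coverage error is at most

$$\lambda^2u_k^2=\lambda^2n^{-(k-1)+2(k+1)/m(n)}=n^{-(k-1)+o(1)}.$$

If $k(F)=\infty$, take small neighborhoods of any $j$ support points. Proposition 5.2(ii) bounds the error by $\lambda n^{3-j/6}$ for large $n$, and $j$ is arbitrary. This proves (iii).

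In both cases, with probability tending to one, $I_n$ is a possible value of $J_2$. Efficiency follows from (5.2). If $F$ is degenerate, it follows from stage 5. □

REMARK 5.1. The offset $\sqrt2/n$ serves only to permit closed intervals. At a midpoint of the grid, the samples that are about to lose $\mu$ and those that have just gained it both cover. The offset ensures that this happens at most once for a fixed $F$.

## 6. Conclusions and open problems

The question of Romano and Wolf has an affirmative answer without randomization, for every $p$, at every distribution on $[0,1]$ with infinite support. On $k$ points the critical exponent for efficient empirical intervals is $k-1$, at almost all weights. The lower bound allows the support to be known and the level to be violated. So neither ignorance of the support nor the finite sample guarantee reduces the exponent.

Three limitations should be noted. First, we have not decided whether $p=k-1$ is attainable. Second, the thresholds $n_m$ are enormous, and the endpoints need not be monotone in the observations. We do not propose the interval for data analysis. Third, we give no rate in (1.1), whereas Romano and Wolf obtain a remainder $O_P(n^{-1}\log n)$. The moves in Section 4 need room to displace the endpoints. It would be interesting to know the best coverage accuracy when that displacement is limited to a prescribed order.

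## APPENDIX

**Proof of Lemma 3.1.** The two-sided Laplace transform of $f$ is $e^{s^2\zeta^2/2}\prod(1+\zeta\xi_j)$. For any real $\kappa$, inversion along $\zeta=\kappa+i\omega$ gives

$$f(y)=\frac1{2\pi}\int e^{-\zeta(y-S)+\tau^2\zeta^2/2}H(\zeta)\,d\omega,\qquad H(\zeta)=\prod_j(1+\zeta\xi_j)e^{-\zeta\xi_j+\zeta^2\xi_j^2/2}.$$

For $|\zeta|\le3\lambda/\tau$ we have $\log H(\zeta)=O(|\zeta|^3n^{-1/2})=o(1)$. For $|\kappa|\le2\lambda/\tau$ and all real $\omega$,

$$|H(\kappa+i\omega)|\le H(\kappa)\exp\Big\{\frac{\omega^2}2\sum_j\xi_j^2\big[(1+\kappa\xi_j)^{-2}-1\big]\Big\}\le2e^{\tau^2\omega^2/4},$$

because the sum is $O(|\kappa|n^{-1/2})=o(\tau^2)$.

If $|y-S|\le2\lambda\tau$, take $\kappa=(y-S)/\tau^2$. The exponent becomes $-\tau^2(\kappa^2+\omega^2)/2$, and splitting the integral at $|\omega|=\lambda/\tau$ proves the first claim. Otherwise take $\kappa=\pm2\lambda/\tau$, with the sign of $y-S$. Then

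$$|f(y)|\le C\tau^{-1}\exp(2\lambda^2-2\lambda|y-S|/\tau),$$

whose integral over these $y$ is $O(e^{-2\lambda^2})$. □

**Proof of Lemma 4.1.** Start with the weights $p_{lv}=P\{V_l=v\}$. Call a weight floating if it lies strictly between $0$ and $1$, and suppose $s>0$ weights are floating. At most $s/2$ indices $l$ have floating weights.

Call a coordinate heavy if the sum of its absolute values, over the pairs $(l,v)$ with floating weights, exceeds $2\Lambda$. Fewer than $s/2$ coordinates are heavy. Some nonzero perturbation of the floating weights therefore preserves every sum $\sum_vp_{lv}$ and every heavy coordinate of $\sum_{l,v}p_{lv}v$. Follow this perturbation until a weight reaches $0$ or $1$, and repeat.

The process ends with one value selected for each $l$. A coordinate does not change while it is heavy, and it changes by at most $2\Lambda$ in total afterward. □
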